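# Linear Controllers Are Nearly Optimal for Few-Shot Control under Diffuse Matrix-Normal Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning for linear dynamical systems produces a prior, which is then updated on a short trajectory of a new system. We ask what this updating can achieve when the new system must be controlled while the data are collected. We study fully observed systems with $d$ states, $O(d)$ inputs and Gaussian noise. The prior is matrix-normal, its mean is uniformly controllable, and its variance is spread evenly, up to constants, over the uncertain coefficients.

For horizons up to a small constant times $d$, we show that every adaptive policy is matched by a linear controller whose coefficients are fixed in advance. The comparison covers well-conditioned quadratic costs and allows arbitrarily small relative slack in the cost and the prior variance. For fixed horizons and positive definite costs, linear control is asymptotically Bayes-optimal with no slack.

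We also identify the stabilization threshold, through a variational quantity $\gamma$ of the prior. If $\gamma\le1-\varepsilon$, a periodic linear controller stabilizes the new system with high probability. If $\gamma\ge1+\varepsilon$, every policy lets the state reach size $e^{\Omega(d)}$. The results are existence statements for large $d$, with non-explicit constants.

## 1 Introduction

Linear time-invariant (LTI) models are often fitted to many related systems, and experience with earlier systems should shorten the calibration of the next. Huang and Michailidis (2026) formalize this by learning a matrix-normal prior over transition matrices and updating it in closed form. Their emphasis is the few-shot regime, where the new trajectory can be shorter than the state dimension. They motivate it by controller tuning and by the danger of long experiments, and they leave controlled systems open.

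Inputs change the problem. An unstable system must be held in check during calibration, and the inputs used for that purpose determine what is learned. The optimal tradeoff is the dual control problem of Feldbaum (1960), which is rarely solvable even when the posterior is explicit. Two questions follow. How much can adaptation add to a good prior in the few-shot regime? How good must the prior be for calibration to be safe?

Counting parameters does not answer these questions. A short trajectory reveals the system on few directions, but those are the directions that the state occupies. Model errors therefore recur in a predictable way, and small differences between policies can compound exponentially.

We show that, for a broad class of priors, a linear filter can exploit essentially all of this predictability. The proof converts one successful run of an arbitrary policy into a linear controller that works on a fresh system. Under Gaussian noise, diffuse prior variance and a uniformly controllable prior mean (Assumptions 1 and 2), we obtain the following for large $d$.

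- **Near-optimality of linear control.** Over $cd$ steps, a linear controller matches any adaptive policy, up to factors $1\pm\varepsilon$ in a well-conditioned quadratic cost and in the prior variance (Theorem 1).
- **A sharp stabilization threshold.** Outside an arbitrarily narrow critical window, either a periodic linear controller stabilizes the new system, or every policy suffers growth exponential in $d$ (Theorem 2). Both the state and input matrices may be uncertain.
- **Consequences for meta-learning.** Below the threshold, with known prior covariance, $O(d)$ training tasks of one transition each suffice for stabilization. Above it, no amount of meta-training makes identification safe (Corollaries 2 and 3).

## 2 Related Work

**Meta-learning across linear systems.** Modi et al. (2024) estimate related systems jointly. Huang and Michailidis (2026) bound predictive risk conditionally on a learned prior. Riou et al. (2023) prove fast rates for learning priors from tasks with independent observations. These works do not treat feedback. Our lower bounds allow the policy to know the true prior, so they apply to any meta-training method.

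**The cost of learning to stabilize.** The closest result is due to Chen and Hazan (2021). They prove a $2^{\Omega(d)}$ lower bound for black-box control, using a noiseless system with known input matrix $I$ and state-matrix entries distributed as $\mathcal N(0,40/d)$. They also give an algorithm with exponential start-up cost. Their lower bound exhibits one hard ensemble. Theorem 2 separates hard from easy priors throughout a class, and shows that the easy ones need no adaptation.

**Dual and robust control.** Work on Bayesian dual control includes approximations (Klenske and Hennig, 2016) and analyses of scalar models (Wang, Ju and Hjalmarsson, 2026). Rantzer (2025) solves a minimax problem for fully actuated systems. The uncertainty threshold of Athans et al. (1977) concerns coefficients redrawn at every step, which cannot be learned. Khargonekar and Poolla (1986) show that nonlinear control offers no advantage in $H_\infty$ optimization for a known plant. Here the coefficients are unknown and constant. We use the response parametrization of Wang, Matni and Doyle (2019), and scalings in the spirit of Doyle (1982).

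**Adaptive queries to random matrices.** Gaussian conditioning along adaptive queries is standard (Bolthausen, 2014; Chen and Hazan, 2021). Chewi et al. (2024) reduce matrix-vector algorithms on rotationally invariant ensembles to block Krylov methods; see also Dereziński et al. (2026). Our reduction is related in spirit, but it must preserve the plant equation, causality and the horizon. Its cutoff is a quasicentral approximate unit in the sense of Arveson (1977). Our stability proof uses the comparison theorem of Bandeira et al. (2023) and power bounds similar to those of Haagerup and Larsen (2000).

## 3 Problem Formulation

A task has state $x_t\in\mathbb R^d$ and input $u_t\in\mathbb R^p$. Put $n=d+p$ and $z_t=(x_t,u_t)$. The dynamics are
$$x_{t+1}=\Theta z_t+w_{t+1},\qquad x_0=0,$$
where the $w_t\sim\mathcal N(0,\sigma^2I_d)$ are independent and $\sigma>0$. The matrix $\Theta$ is drawn once, independently of the noise, from $\mathcal{MN}(W,I_d,V)$. That is,
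$$\Theta=W+GV^{1/2},\qquad W=[A\ \ B],$$
where $G$ has independent standard Gaussian entries.

A *policy* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and an independent random seed. It may depend on $W$, $V$ and $\sigma$.

We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^n$, write $E$ for the projection onto them, and pad matrices with zeros to size $n\times n$. Unmarked norms are Euclidean or operator norms.

Fix $\kappa\ge1$. A symmetric matrix $O$ is a *weight* if
$$\kappa^{-1}\Pi_O\preceq O\preceq\kappa\Pi_O\qquad\text{for some }\Pi_O\in\{I,E\}.$$

**Assumption 1 (Diffuse Prior).** We have $n\le\kappa d$, and $nV$ is a weight.

With this scaling, $\|\Theta-W\|$ has constant order. The case $\Pi_{nV}=E$ is a prior on the state matrix with known actuators.

A *shift register* of length $j$ has scalar states $v^0,\dots,v^{j-1}$, an input $v^j$, and dynamics $v^i_{t+1}=v^{i+1}_t$. A register of length zero is an input with no effect.

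**Assumption 2 (Uniformly Controllable Mean).** There are matrices $S,S_u,K$ such that, in the coordinates $(Sx,\,S_u(u-Kx))$, the mean system $x^+=Ax+Bu$ is a direct sum of shift registers of length at most $\kappa$. The norms of $W,S^{\pm1},S_u^{\pm1},K$ are at most $\kappa$. Each positive length that occurs does so at least $d/\kappa$ times.

Every controllable pair can be reduced to shift registers (Brunovský, 1970). The restriction is that $\kappa$ does not grow with $d$. For bounded $A,B$ and $p=O(d)$, the assumption holds in the following two cases.

- The matrix $B$ has a bounded right inverse.
- We have $d=\ell p$ with $\ell$ bounded, and $[B,AB,\dots,A^{\ell-1}B]$ has a bounded inverse. If $H$ is the last block row of that inverse, take $S=(H;HA;\dots;HA^{\ell-1})$, $S_u=I$ and $K=-HA^\ell$.

We call $(W,V)$ *admissible* if both assumptions hold. Neither stability nor any alignment between $W$ and $V$ is required.

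## 4 Few-Shot Control under a Learned Prior

### 4.1 Linear Controllers

A *response* is a family of matrices $\Phi_{ts}=\Phi_{ts}E$ satisfying
$$\Phi_{ts}=0\ \ (t\le s),\qquad E\Phi_{t+1,s}=W\Phi_{ts}+\mathbf 1_{t=s}E.\tag{1}$$
Its *linear controller* computes the residuals $e_s=x_{s+1}-Wz_s$ and applies the input coordinates of $\sum_{0\le s<t}\Phi_{ts}e_s$. By induction, on any plant,
$$z_t=\sum_{0\le s<t}\Phi_{ts}e_s.$$
The coefficients are fixed before $\Theta$ is drawn.

### 4.2 Near-Optimality of Linear Control

For a weight $Q$, let $J_T=\sum_{t<T}z_t^\top Qz_t$.

**Theorem 1 (Linear Controllers Match Adaptive Policies).** *For every $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $(W,V)$ be admissible, let $Q$ be a weight, and let $d\ge1/c$ and $T\le cd$. Suppose that, for some level $J$, a policy satisfies*
$$\mathbb P(J_T\le J)>e^{-cd}\qquad\text{under }\mathcal{MN}(W,I_d,V).$$
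*Then some linear controller satisfies*
$$\mathbb P\big(J_T\le(1+\varepsilon)J\big)\ge1-e^{-cd}\qquad\text{under }\mathcal{MN}(W,I_d,(1-\varepsilon)V).$$

The proof is in Appendix A.4. It covers posterior sampling, deliberate probing and the Bayes-optimal policy alike. At fixed horizons the slack disappears.

**Corollary 1 (Bayes-Optimal Dual Control).** *Fix $\kappa$ and $T\ge2$. Uniformly over admissible priors and positive definite weights $Q$,*
$$\frac{\inf_{\text{linear controllers}}\mathbb E J_T}{\inf_{\text{all policies}}\mathbb E J_T}\longrightarrow1\qquad(d\to\infty),$$
*where both expectations use the same prior.*

### 4.3 The Stabilization Threshold

A response indexed by $t,s\in\mathbb Z$ is *periodic* if $\Phi_{t+P,s+P}=\Phi_{ts}$ for some $P\ge1$ and it has finite memory, meaning that $\Phi_{ts}=0$ for large $t-s$.

Given an invertible $r\in\mathbb R^{P\times P}$, let $\mathbf r$ be the block-diagonal operator on $\ell^2(\mathbb Z)$ that repeats $r$. Form the array $H=\mathbf r^{-1}(V^{1/2}\Phi)\mathbf r$, where $\mathbf r$ acts only on time indices. Define
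$$N(H)^2=\sup_{\|b\|=1}\sum_s\Big\|\sum_t b_tH_{ts}\Big\|_F^2,\qquad \gamma(W,V)=\inf_{P,\Phi,r}N(H).\tag{2}$$
When $P=1$, $N(H)$ is the peak Frobenius norm of a frequency response. Since $\gamma(W,g^2V)=g\,\gamma(W,V)$, the next theorem locates the critical scale of prior uncertainty at $g=1/\gamma(W,V)$.

**Theorem 2 (Stabilization Threshold).** *For every $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for every admissible prior with $d\ge1/c$.*

*(a) If $\gamma(W,V)\le1-\varepsilon$, there is a periodic linear controller whose period, memory and coefficient norms are at most $1/c$, such that with probability at least $1-e^{-cd}$ over $\Theta$,*
$$\sum_{t=0}^T\|z_t\|^2\le c^{-2}\sum_{t=1}^T\|w_t\|^2\quad\text{for all }T\text{ and all disturbance sequences}.\tag{3}$$

*(b) If $\gamma(W,V)\ge1+\varepsilon$, then under every policy, with probability at least $1-e^{-cd}$,*
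$$\|x_t\|\ge c\,\sigma\sqrt d\;e^{ct}\qquad\text{for all }\kappa\le t\le cd.$$

The proof is in Appendices A.5 and A.6. Although $\gamma$ is defined through linear controllers alone, it governs all policies.

### 4.4 Consequences for Meta-Training and Identification

In both corollaries, $(W,V)$ is admissible, $C$ depends only on $(\kappa,\varepsilon)$, and $d\ge C$. The proofs are in Appendix A.7.

**Corollary 2 (Number of Training Tasks).** *Suppose that $\gamma(W,V)\le1-\varepsilon$, $\sigma\le\kappa$, $V$ is known and $W$ is unknown. Let $\lceil Cd\rceil$ independent training tasks each supply one transition from an independent state-input pair distributed as $\mathcal N(0,I_n)$. From these data one can select a periodic linear controller that, with probability at least $1-e^{-d/C}$, satisfies (3) on a new task with $C^2$ in place of $c^{-2}$.*

**Corollary 3 (No Safe Identification above the Threshold).** *Suppose that $\gamma(W,V)\ge1+\varepsilon$ and $U\ge2$. Run any policy on a new task, stopping no later than the first time $\|x_t\|>U\sigma\sqrt d$. Every estimator based on this experiment satisfies*
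$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\ge\Big(1-\frac{C\log U}{d}\Big)\,\mathbb E\|W-\Theta\|_F^2.$$
*This remains true with any amount of data from independent training tasks.*

## 5 Evaluating the Threshold

**Proposition 1 (Explicit Bounds).** *Let $(W,V)$ be admissible. If $A+BK$ has spectral radius below one, then*
$$\gamma(W,V)\le\max_{|\lambda|=1}\Big\|V^{1/2}\begin{bmatrix}I\\K\end{bmatrix}\big(I-\lambda(A+BK)\big)^{-1}\Big\|_F.$$
*If $V\succ0$ and $M_\lambda=[I_d-\lambda A,\ -\lambda B]$, then*
$$\gamma(W,V)^2\ge\sup_{|\lambda|<1}\operatorname{tr}\big[(M_\lambda V^{-1}M_\lambda^*)^{-1}\big].$$

The proof is in Appendix A.8.

**An exactly solvable family.** Take $p=d$, $A=aI$, $B=bI$ and $V=d^{-1}\operatorname{diag}(\alpha^2I,\beta^2I)$, with $|a|\ge1$, $b\ne0$ and $\alpha,\beta>0$. Choose $K=-(a/b)I$ and $\lambda=a\beta^2/(a^2\beta^2+b^2\alpha^2)$. The two bounds then coincide:
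$$\gamma^2=\alpha^2+\frac{a^2\beta^2}{b^2}.\tag{4}$$

**Constant coefficients can be harder than changing ones.** Suppose instead that $\Theta$ is redrawn from this prior at every step, as in Athans et al. (1977). Under $u=kx$,
$$\mathbb E\|x_{t+1}\|^2=\big((a+bk)^2+\alpha^2+\beta^2k^2\big)\mathbb E\|x_t\|^2+d\sigma^2.$$
The smallest multiplier is $\alpha^2+a^2\beta^2/(b^2+\beta^2)$, which is strictly less than (4).

For $a=1.2$, $b=\beta=1$ and $\alpha=0.1$, this multiplier is $0.73$, whereas $\gamma^2=1.45$. Static feedback therefore stabilizes the changing system in mean square. If the coefficients are frozen, every policy suffers growth exponential in $d$, even though learning is now possible.

## 6 Discussion

**What the prior must capture.** Assumption 1 excludes populations whose variation lies mainly along a few shared matrices. Such variation can be learned quickly, and our theorems do not limit adaptation to it. They show that diffuse variation has to be absorbed by robustness during the first $cd$ steps.

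**Limitations.** Assumption 2 is stronger than controllability and excludes systems with $o(d)$ inputs. The constants come from compactness and are not explicit. We do not give an efficient method to compute $\gamma$ or the controllers in general. The results do not cover the critical case $\gamma=1$, or compare policies beyond $cd$ steps.

## 7 Conclusion

For diffuse matrix-normal priors with uniformly controllable mean, few-shot dual control reduces to linear design, up to arbitrarily small slack in high dimension. The same reduction gives the boundary between bounded-gain stabilization and an exponential transient. Meta-training can supply a controller on the safe side of this boundary, and within-task adaptation cannot move it.

## References

- W. Arveson. Notes on extensions of C\*-algebras. *Duke Math. J.*, 1977.
- M. Athans, R. Ku and S. Gershwin. The uncertainty threshold principle. *IEEE Trans. Automat. Control*, 1977.
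- A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023. arXiv:2108.06312.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- P. Brunovský. A classification of linear controllable systems. *Kybernetika*, 1970.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
- M. Dereziński, E. Epperly and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proc. D*, 1982.
- A. Feldbaum. Dual control theory I. *Automation and Remote Control*, 1960.
- U. Haagerup and F. Larsen. Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.*, 2000.
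- C. Huang and G. Michailidis. PAC-Bayesian meta-learning for few-shot identification of linear dynamical systems. *TMLR*, 2026. arXiv:2609.24117.
- P. Khargonekar and K. Poolla. Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers. *Systems Control Lett.*, 1986.
- E. Klenske and P. Hennig. Dual control for approximate Bayesian reinforcement learning. *JMLR*, 2016.
- A. Modi, M. K. S. Faradonbeh, A. Tewari and G. Michailidis. Joint learning of linear time-invariant dynamical systems. *Automatica*, 2024.
- A. Rantzer. On minimax optimal dual control for fully actuated systems. arXiv:2511.22753, 2025.
- C. Riou, P. Alquier and B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709, 2023.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- Y. Wang, Y. Ju and H. Hjalmarsson. Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem. arXiv:2610.30034, 2026.
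- Y.-S. Wang, N. Matni and J. Doyle. A system-level approach to controller synthesis. *IEEE Trans. Automat. Control*, 2019.

## A Technical Appendix

By rescaling, we take $\sigma=1$ in Appendices A.1–A.6.

### A.1 Preliminaries

**Register coordinates.** Let $j$ range over the register lengths that occur, and let $0\le i\le j$. The matrix $R_{ji}$ extracts from $z$ the $i$th coordinate of every register of length $j$. Let $L_{ji}$ be the corresponding block of the inverse coordinate change. Let $I_j$ be the padded identity whose rank is the number of these registers. Assumption 2 gives
$$\sum_{j,i}L_{ji}R_{ji}=I,\qquad R_{ji}L_{j'i'}=\mathbf 1_{(j,i)=(j',i')}I_j,\qquad L_{ji}I_j=L_{ji},\qquad EL_{jj}=WL_{j0}=0,\tag{5}$$
and, for $i<j$,
$$R_{ji}E=R_{ji},\qquad R_{ji}W=R_{j,i+1},\qquad WL_{j,i+1}=EL_{ji}.\tag{6}$$
Consequently, the matrices $D_k=\sum_{i+k<j}L_{ji}R_{j,i+k}$ satisfy
$$ED_0=E,\qquad ED_{k+1}=WD_k,\qquad D_kE=D_k,\qquad D_k=0\ \ (k\ge\kappa).\tag{7}$$

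**Reduction to convergent sequences.** The *generators* are $E$, $W$, $(nV)^{1/2}$, $Q^{1/2}$, $L_{ji}$, $R_{ji}$ and their transposes. For Theorem 2, take $Q=I$. All have norm $O_\kappa(1)$. A *polynomial* is a real noncommutative polynomial in symbols for the generators, and it can be evaluated on any instance.

Both theorems become weaker as $c$ decreases. If either failed, there would be instances with $d\ge k$ violating it for $c=1/k$, for every $k$. Pass to a subsequence on which the set of register lengths and the projections $\Pi_{nV},\Pi_Q$ are of fixed type. By a diagonal argument, we may also assume that
$$\tau(C)=\lim n^{-1}\operatorname{tr}C$$
exists for every polynomial $C$.

It therefore suffices to prove each statement, with some $c>0$, for all sufficiently late members of such a sequence. Constants below may depend on the sequence and on $\varepsilon$. They do not depend on the member, the horizon or the policy.

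Let $\mathfrak A$ be the space of polynomials with inner product $\tau(C^\top C')$, modulo elements of norm zero. Each generator acts on $\mathfrak A$ by left multiplication, with norm $O_\kappa(1)$. Its adjoint is multiplication by its transpose. Identities valid on every member remain valid in $\mathfrak A$.

### A.2 A Transfer Lemma

On a given member, let $\mathcal H$ be $\mathbb R^n$ or $\mathbb R^{n\times n}$, with norm $|v|=\|v\|_F/\sqrt n$. Matrices act on $\mathcal H$ by left multiplication.

Let $\mathcal C$ be a finite set of polynomials and let $\eta>0$. A *$(\mathcal C,\eta)$-frame* consists of vectors $\xi_0,\dots,\xi_{T-1}\in\mathcal H$ and subspaces $\mathcal S_0\subset\dots\subset\mathcal S_{T-1}$, with orthogonal projections $\pi_s$, such that for all $C,C'\in\mathcal C$ and unit $a,b\in\mathbb R^T$:

- **(F1)** $\big|\langle C\sum_sa_s\xi_s,\ C'\sum_sb_s\xi_s\rangle-\tau(C^\top C')\,a^\top b\big|\le\eta$.
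- **(F2)** $C\xi_t\in\mathcal S_s$ whenever $t<s$, and $\big|\sum_sa_s\pi_sC\xi_s\big|\le\eta$.

The next lemma turns vectors into matrix coefficients. It preserves the dynamics and causality exactly, so errors do not accumulate over time.

**Lemma 1.** *For each $\delta\in(0,1)$ there are $\rho_0\in(1-\delta,1)$, a pair $(\mathcal C,\eta)$, polynomials $F_1,\dots,F_k$ and a constant $K_1$ with the following property. For every $(\mathcal C,\eta)$-frame and $\rho\in\{\rho_0,1\}$, there are linear maps*
$$\Lambda_s(v)=\sum_{i=1}^kf_{is}(v)F_i\quad(0\le s<T),\qquad\sum_{i,s}f_{is}(v)^2\le K_1|v|^2.\tag{8}$$
*When the polynomials are evaluated on any sufficiently late member, possibly different from that of the frame, we have $F_iE=F_i$ and:*

1. *$E\Lambda_s(v)=E\Lambda_s(Ev)$ and $W\Lambda_s(v)=\rho E\Lambda_s(Wv)$.*
2. *$E\Lambda_s(\xi_t)=\mathbf 1_{s=t}E$.*
3. *If all the vectors $R_{ji}v$ lie in $\mathcal S_t$, then every coefficient of $\Lambda_s(v)$ vanishes for $s\ge t$.*
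4. *$n^{-1}\sum_s\|Y\Lambda_s(v)\|_F^2\le(1+\delta)|Yv|^2$ for $Y\in\{(nV)^{1/2},Q^{1/2}\}$.*

*Proof.* **Step 1: a cutoff.** Let $\mathfrak A_i\subset\mathfrak A$ be the span of words of length at most $i$. Fix an integer $m$, and let $h$ be the average of the orthogonal projections onto $\mathfrak A_1,\dots,\mathfrak A_m$. Then $0\preceq h\preceq I$, and $h$ is the identity on $\mathfrak A_1$.

Each generator $X$ is block tridiagonal for the decomposition
$$\mathfrak A_0\oplus(\mathfrak A_1\ominus\mathfrak A_0)\oplus\dots\oplus(\mathfrak A_m\ominus\mathfrak A_{m-1})\oplus\mathfrak A_m^\perp,$$
because both $X$ and $X^\top$ map $\mathfrak A_i$ into $\mathfrak A_{i+1}$. On these blocks $h$ is scalar, and adjacent values differ by at most $1/m$. Hence
$$\|hX-Xh\|\le2\|X\|/m.\tag{9}$$

**Step 2: an embedding.** The $R_{ji}$ with $i<j$ are linearly independent in $\mathfrak A$. To see this, multiply a combination of norm zero on the right by $L_{ji}$, and use (5) and $\tau(I_j)\ge\kappa^{-2}$. We can therefore choose polynomial representatives $\widehat C$, linearly in $C\in\mathfrak A_{m+1}$, so that $\widehat{R_{ji}}=R_{ji}$ for $i<j$.

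Let $\mathcal C$ consist of the representatives of an orthonormal basis of $\mathfrak A_{m+1}$, together with their left multiples by generators. Define maps from $\mathfrak A_{m+1}^T$ to $\mathcal H$ by
$$\iota(C)=\sum_s\widehat C_s\xi_s,\qquad\iota'(C)=\sum_s(I-\pi_s)\widehat C_s\xi_s.$$
In this proof, $o(1)$ tends to zero with $\eta$ for fixed $m$, uniformly over frames. Expanding in the fixed basis and applying (F1) and (F2) gives
$$\|\iota^*\iota-I\|=o(1),\qquad\|\iota-\iota'\|=o(1),\qquad\big\|(X\iota-\iota X)|_{\mathfrak A_m^T}\big\|=o(1).\tag{10}$$
The last estimate holds because $X\widehat C-\widehat{XC}$ lies in the span of $\mathcal C$ and has norm zero in $\mathfrak A$.

**Step 3: a causal inverse.** By (10), $\iota'^*\iota$ is invertible for small $\eta$. With $h$ acting coordinatewise, put
$$\theta=h\,(\iota'^*\iota)^{-1}\iota'^*:\mathcal H\to\mathfrak A_m^T.$$
Since $\theta\iota=h$,
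$$\theta_s(R_{ji}\xi_t)=\mathbf 1_{s=t}R_{ji}\qquad(i<j).\tag{11}$$

Let $\mathcal V_t=\{C:C_s=0\text{ for all }s\ge t\}$. By (F2), $\iota'^*\iota$ preserves the finite-dimensional space $\mathcal V_t$, and so does its inverse. Also $\iota'^*\mathcal S_t\subset\mathcal V_t$. Therefore
$$\theta\mathcal S_t\subset\mathcal V_t.\tag{12}$$

Finally, $\|\theta-h\iota^*\|=o(1)$. The adjoint of $Xh\iota^*-h\iota^*X$ is
$$\iota(hX^\top-X^\top h)+(\iota X^\top-X^\top\iota)h.$$
Thus (9) and (10) give, for every generator $X$,
$$\|\theta\|\le1+o(1),\qquad\|X\theta-\theta X\|\le O_\kappa(1/m)+o(1).\tag{13}$$

**Step 4: restoring the dynamics.** Define
$$\Gamma=\sum_{i<j}\rho^{-i}EL_{ji}R_{ji},\qquad\Lambda^\circ_s(v)=\sum_{i\le j}\rho^iL_{ji}\,\widehat{\theta_s(R_{ji}v)},\qquad\Lambda_s(v)=\Lambda_s^\circ(v)\,\Gamma.$$
Expansion in the fixed basis gives (8). We have $\Gamma E=\Gamma$ by (6), and property 3 follows from (12).

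By (5) and (6),
$$E\Lambda_s^\circ(v)=\sum_{i<j}\rho^iEL_{ji}\,\widehat{\theta_s(R_{ji}Ev)},\qquad W\Lambda_s^\circ(v)=\sum_{i<j}\rho^{i+1}EL_{ji}\,\widehat{\theta_s(R_{ji}Wv)}.$$
This proves property 1. Property 2 follows from (11) and the identity $\big(\sum_{i<j}\rho^iEL_{ji}R_{ji}\big)\Gamma=E$.

For property 4, let $\beta$ denote quantities of size $O_\kappa(1/m+1-\rho)+o(1)$. By (13) and $\sum L_{ji}R_{ji}=I$, the maps $\Lambda^\circ$ and $\theta$ differ by at most $\beta$ as maps into $\mathfrak A^T$. Another use of (13) gives
$$\|Y\Lambda^\circ(v)\|_{\mathfrak A^T}\le|Yv|+\beta|v|.$$
Normalized Frobenius inner products converge on the fixed finite-dimensional space of polynomials involved. The coefficients of $\Lambda^\circ(v)$ have squared sum $O(|v|^2)$. So the same bound holds on all late members, with an arbitrarily small increase in $\beta$, uniformly in $T$.

Next, $\|\Gamma\|\le1+O_\kappa(1-\rho)$, because $\Gamma=E$ when $\rho=1$. By property 1 we may replace $v$ with $\Pi_{Y^2}v$, after which $|v|\le\sqrt\kappa\,|Yv|$. Property 4 follows on taking $m$ large, $\rho_0$ close to one, and then $\eta$ small. ∎

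### A.3 From a Trajectory to a Response

**Innovations.** Enlarge $G$ to an $n\times n$ matrix, and each $w_t$ to a vector in $\mathbb R^n$, using independent standard Gaussian entries. Put $\tilde e_t=GV^{1/2}z_t+w_{t+1}$, so that $e_t=E\tilde e_t$. Then
$$\tilde e_t=[G,w_1,\dots,w_T]\,y_t,\qquad y_t=(V^{1/2}z_t,\mathbf e_t),$$
where $\mathbf e_0,\dots,\mathbf e_{T-1}$ is the standard basis of $\mathbb R^T$.

Gram–Schmidt gives $y_t=\sum_{s\le t}r_{ts}q_s$ with orthonormal $q_s$. Set $\xi_s=[G,w_1,\dots,w_T]q_s$. Writing $\mathcal G_O(z)=(z_t^\top Oz_{t'})_{t,t'<T}$, we obtain
$$\tilde e_t=\sum_{s\le t}r_{ts}\xi_s,\qquad rr^\top=I+\mathcal G_V(z).\tag{14}$$

Let $\mathcal F_s$ be generated by the seed and $\xi_0,\dots,\xi_{s-1}$. Inductively, $z_s$ and $q_s$ are $\mathcal F_s$-measurable. Given $\mathcal F_s$, the matrix $[G,w_1,\dots,w_T]$ remains standard Gaussian on the orthogonal complement of $q_0,\dots,q_{s-1}$. Hence, under any policy, $\xi_s\sim\mathcal N(0,I_n)$ independently of $\mathcal F_s$.

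Let $\mathcal S_s$ be spanned by all $R_{ji}z_t$ and $R_{ji}x_t$ with $t\le s$, and all $C\xi_t$ with $t<s$ and $C\in\mathcal C$.

**Lemma 2.** *For each $(\mathcal C,\eta)$ there is $c>0$ such that, on late members and for $T\le cd$, these vectors and subspaces form a frame with probability at least $1-e^{-cd}$. On that event, every initial segment is also a frame.*

*Proof.* For a standard Gaussian vector $g$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|g^\top Xg-\operatorname{tr}X|>t)\le2\exp\big(-c_0\min\{t^2/\|X\|_F^2,\ t/\|X\|\}\big).$$
Let $\Xi=[\xi_0,\dots,\xi_{T-1}]$. Apply the inequality to $a^\top\Xi^\top X\Xi b$, and take a union bound over $1/4$-nets for the unit vectors $a,b$. There are at most $9^{2T}$ pairs. For deterministic $X$ of bounded norm, fixed $\eta'>0$ and small enough $c$, this gives
$$\|\Xi^\top X\Xi-\operatorname{tr}(X)I_T\|\le\eta'n\quad\text{with probability }1-e^{-\Omega(n)}.\tag{15}$$
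Together with convergence of traces, this proves (F1).

For (F2), each step adds at most a constant number $q$ of spanning vectors. Choose mutually orthogonal $g_1,\dots,g_{qT}$, each zero or of Euclidean norm one, so that the first $q(s+1)$ are $\mathcal F_s$-measurable and span $\mathcal S_s$. Then
$$\Big\|\sum_sa_s\pi_sC\xi_s\Big\|=\sup_{\|b\|=1}\sum_sa_s\Big(\sum_{i\le q(s+1)}b_ig_i\Big)^{\!\top}C\xi_s.$$
For fixed unit $a,b$, the summands are conditionally centered Gaussian, with variances at most $a_s^2\|C\|^2$. Their sum exceeds $\eta\sqrt n/2$ with probability $e^{-\Omega(n)}$. A union bound over at most $9^{(q+1)T}$ pairs of net points finishes the proof. ∎

**The response of a run.** Fix a realization on this event. Apply Lemma 1, evaluate on the same member, and set
$$Z_{ts}=\rho^t\Lambda_s(z_t)\quad(0\le t\le T,\ 0\le s<T),\qquad r_\rho=\operatorname{diag}(\rho,\rho^2,\dots,\rho^T)\,r.$$
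Property 3 gives $Z_{ts}=0$ for $s\ge t$. Apply $E\Lambda_s$ to $Ez_{t+1}=Wz_t+E\tilde e_t$. Properties 1 and 2, together with (14), yield
$$EZ_{t+1,s}=WZ_{ts}+(r_\rho)_{ts}E\qquad(t<T).$$
Since $r_\rho$ is lower triangular and invertible,
$$\Phi=Zr_\rho^{-1}\tag{16}$$
satisfies (1) up to time $T$.

### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $\delta=\varepsilon/2$ and $\rho=1$. By Lemma 2 and the hypothesis, some realization has $J_T\le J$ and forms a frame. Fix it, and let $\Phi$ be its response (16). From now on $z$, $r$ and $\Phi$ are deterministic. Put $\Sigma=rr^\top$.

For $O\in\{V,Q/n\}$, define the strictly lower triangular matrices
$$\mathcal T_i=\big(f_{is}(\Pi_{nO}z_t)\big)_{t,s<T}\;r^{-1}.$$
By property 1, $O^{1/2}\Phi_{ts}=\sum_i(\mathcal T_i)_{ts}O^{1/2}F_i$. With $\eta_1=\delta/(\kappa K_1)$, let
$$\Psi_O(X)=\sum_{i,i'}\big(\operatorname{tr}(F_i^\top OF_{i'})+\eta_1\mathbf 1_{i=i'}\big)\,\mathcal T_iX\mathcal T_{i'}^\top.$$
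The coefficient matrix is positive semidefinite, so $\Psi_O$ preserves the semidefinite order. By strict triangularity, its $T$th iterate is zero.

For $b\in\mathbb R^T$ and $v=\Pi_{nO}\sum_tb_tz_t$, property 4 and (8) give
$$b^\top\Psi_O(\Sigma)b=\sum_s\|O^{1/2}\Lambda_s(v)\|_F^2+\eta_1\sum_{i,s}f_{is}(v)^2\le(1+2\delta)\,v^\top Ov.$$
Thus
$$\Psi_O(\Sigma)\preceq(1+\varepsilon)\mathcal G_O(z).\tag{17}$$

Now run the linear controller on a fresh task with column covariance $\chi V$, where $0<\chi\le1$. Mark its variables with primes, and put $\Sigma'=r'r'^\top$. By (14),
$$O^{1/2}\sum_tb_tz'_t=\sum_iO^{1/2}F_i\,\Xi'\,(\mathcal T_ir')^\top b.$$
Apply (15) to the finitely many matrices $nF_i^\top OF_{i'}$, with $\eta'=\eta_1/k$. After decreasing $c$, with probability at least $1-e^{-cd}$,
$$\mathcal G_O(z')\preceq\Psi_O(\Sigma')\quad\text{for both choices of }O.\tag{18}$$
The dependence of $r'$ on $\Xi'$ is harmless, because (15) is an operator norm bound.

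From (14), (17) and (18),
$$\Sigma\succeq I+(1+\varepsilon)^{-1}\Psi_V(\Sigma),\qquad\Sigma'\preceq I+\chi\Psi_V(\Sigma').$$
Iterating gives
$$\Sigma\succeq\sum_{j<T}(1+\varepsilon)^{-j}\Psi_V^j(I),\qquad\Sigma'\preceq\sum_{j<T}\chi^j\Psi_V^j(I).\tag{19}$$
For $\chi=1-\varepsilon$, it follows that $\Sigma'\preceq\Sigma$. Then (17) and (18) give $\mathcal G_Q(z')\preceq(1+\varepsilon)\mathcal G_Q(z)$. Taking traces proves the theorem. ∎

*Proof of Corollary 1.* It again suffices to consider a convergent sequence. Let $J^*$ be the infimum of the expected cost over all policies. The noise in $x_1$ gives $J^*\ge d/\kappa$. The zero input gives $J^*=O(d)$, since $T$ is fixed.

Take a policy with expected cost at most $(1+\varepsilon)J^*$. By Markov's inequality, its cost is at most $(1+\varepsilon)^2J^*$ with probability at least $\varepsilon/(1+\varepsilon)$. Repeat the preceding proof with $\chi=1$. Now (19) gives $\Sigma'\preceq(1+\varepsilon)^{T-1}\Sigma$. The linear controller therefore has cost at most $(1+\varepsilon)^{T+2}J^*$, outside an event of probability $e^{-cd}$.

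The fixed realization has $\|z_t\|^2=O(d)$ and $\|r^{-1}\|\le1$. By (8), $\|\Phi_{ts}\|=O(1)$. The new cost divided by $d$ is thus bounded by a fixed polynomial in $\|G\|/\sqrt n$ and the $\|w_t\|/\sqrt n$, so it has a bounded second moment. By Cauchy–Schwarz, the exceptional event contributes $o(d)$ to the expected cost. Let $d\to\infty$ and then $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 2(b)

We show that a run ending in a small state would produce a periodic response with $N(H)<\gamma$.

Choose $\delta$ so that $\sqrt{1+\delta}/(1-\delta)\le1+\varepsilon/2$, and take $\rho=\rho_0$. Work on the event of Lemma 2, and fix any $T$ with $\kappa\le T\le cd$.

Keep $Z_{ts}$ from Appendix A.3 for $t<T$, and continue it by
$$Z_{T+k,s}=\rho^TD_k\Lambda_s(x_T)\qquad(k\ge0).$$
By (7) and property 1, this leaves $EZ_{Ts}$ unchanged and gives $EZ_{t+1,s}=WZ_{ts}$ for $t\ge T$. It also vanishes for $t\ge2T$. Hence $\Phi=Zr_\rho^{-1}$ extends to a periodic response of period $T$.

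Use $r_\rho$ as the scaling in (2). The array $H$ has only diagonal and subdiagonal blocks:
$$H^0=r_\rho^{-1}(V^{1/2}Z_{ts})_{t,s<T},\qquad H^1=r_\rho^{-1}(V^{1/2}Z_{T+t,s})_{t,s<T}.$$
Therefore $\gamma\le N(H^0)+N(H^1)$.

Let $b\in\mathbb R^T$ be a unit vector and put $a=r^{-\top}b$. By (14),
$$\|a\|^2+\Big\|V^{1/2}\sum_ta_tz_t\Big\|^2=1.$$
By linearity,
$$\sum_tb_tH^0_{ts}=\rho^{-1}V^{1/2}\Lambda_s\Big(\sum_ta_tz_t\Big),\qquad\sum_tb_tH^1_{ts}=\rho^T\sum_{t<\kappa}a_t\rho^{-t-1}V^{1/2}D_t\Lambda_s(x_T).$$
Property 4 gives $N(H^0)\le1+\varepsilon/2$. The bound (8) gives $N(H^1)\le K_2\rho^T\|x_T\|/\sqrt n$ for a constant $K_2$. Since $\gamma\ge1+\varepsilon$,
$$\|x_T\|\ge\frac{\varepsilon}{2K_2}\sqrt n\,\rho_0^{-T}.$$
The same event works for every such $T$. Decreasing $c$ completes the proof. ∎

### A.6 Proof of Theorem 2(a)

**Step 1: a response of bounded complexity.** Choose $\delta$ so that $\gamma_1=\sqrt{1+\delta}\,(1-\varepsilon/2)<1$. On one sufficiently late member, the choices $\mathcal H=\mathbb R^{n\times n}$, $T=1$, $\xi_0=I$ and $\mathcal S_0=\{0\}$ form a frame. On that member, take a periodic response and a scaling $r$ with $N(H)\le1-\varepsilon/2$.

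Apply $\Lambda_0$, with $\rho=1$, to each coefficient of this response. By properties 1 and 2, the resulting polynomials define a response $\Phi$ on every late member. By linearity and property 4, it satisfies $N(H)\le\gamma_1$ with the same $r$. Its period $P$, memory and coefficient norms are bounded along the sequence.

**Step 2: the closed loop.** Group time into periods, and define the $nP\times nP$ matrix polynomial
$$H(\mu)=\sum_{k\ge0}\mu^k(H_{kP+t,s})_{0\le t,s<P}.$$
On the closed unit disc, $H(\mu)$ and its derivative have norm $O(n^{-1/2})$. Let $\operatorname{Tr}_n$ take the trace of each $n\times n$ block. Parseval's identity and the maximum principle give
$$\|\operatorname{Tr}_n(H(\mu)H(\mu)^*)\|\le\gamma_1^2\qquad(|\mu|\le1).\tag{20}$$

The closed loop is $\tilde e_t=w_{t+1}+GV^{1/2}z_t$ with $z=\Phi\tilde e$. The scaling $r\otimes I$ commutes with $I_P\otimes G$. It therefore suffices to bound the inverse of
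$$M(\mu)=I-(I_P\otimes G)H(\mu)$$
uniformly on the disc. Indeed, the map from $w$ to $z$ then has a bounded analytic transfer function, and causality gives (3).

**Step 3: the free model.** Fix $\mu$ and write $H=H(\mu)$. Let $l_{ij}$ be creation operators on the full Fock space, so that $l_{ij}^*l_{i'j'}=\mathbf 1_{(i,j)=(i',j')}$. The operators $l_{ij}+l_{ij}^*$ form a free semicircular family. Put
$$\mathbf L=I_P\otimes(l_{ij})_{ij},\qquad\mathbf K=I_P\otimes(l_{ij}^*)_{ij},\qquad M_{\rm free}=I-(\mathbf K+\mathbf L)H.$$
For a matrix $X$ with scalar entries, direct multiplication gives
$$\mathbf KX\mathbf K^*=\mathbf L^*X\mathbf L=\operatorname{Tr}_n(X)\otimes I.$$
It also shows that $\mathbf KX\mathbf L$ is obtained by transposing each block of $X$. Hence $\|\mathbf L\|=\sqrt n$ and $\|\mathbf KH\mathbf L\|\le P\|H\|$.

The map $\Psi(X)=\operatorname{Tr}_n(H(X\otimes I)H^*)$ on $P\times P$ matrices is positive, and (20) gives $\Psi^k(I)\preceq\gamma_1^{2k}I$. Let $\Psi^*$ be its adjoint for the trace pairing. By induction,
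$$\|(\mathbf KH)^k\|^2=\|\Psi^k(I)\|\le\gamma_1^{2k},\qquad\|(H\mathbf L)^k\|^2=\|\Psi^{*k}(I)\|\le\operatorname{tr}\Psi^k(I)\le P\gamma_1^{2k}.$$
Also $(\mathbf LH)^{k+1}=\mathbf L(H\mathbf L)^kH$, and $\|\mathbf L\|\|H\|=O(1)$. Neumann series show that $I-\mathbf KH$ and $I-\mathbf LH$ have inverses of norm $O(1)$. Finally,
$$M_{\rm free}=(I-\mathbf KH)(I-\mathbf LH)-(\mathbf KH\mathbf L)H,$$
and the last term has norm $O(1/n)$. Thus $\|M_{\rm free}^{-1}\|=O(1)$, uniformly in $\mu$.

**Step 4: comparison with the Gaussian model.** We use the following theorem of Bandeira et al. (2023). Let $X=X_0+\sum_ig_iX_i$ be a self-adjoint $D\times D$ matrix with independent standard Gaussian $g_i$. Let $X_{\rm free}$ replace the $g_i$ by free semicirculars. Put $\varsigma^2=\|\sum_{i\ge1}X_i^2\|$ and $v^2=\|\operatorname{Cov}(X)\|$. Then, with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within
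$$C\big(\sqrt{\varsigma v}\,(\log D)^{3/4}+vt\big)$$
of the spectrum of $X_{\rm free}$, where $C$ is universal.

Apply this to the Hermitian dilation of $M(\mu)$. Here
$$\varsigma^2\le\max\{\gamma_1^2,\ n\|H\|^2\}=O(1),\qquad v^2\le2P\|H\|^2=O(1/n).$$
Taking $t$ to be a small multiple of $\sqrt n$ gives $\|M(\mu)^{-1}\|=O(1)$ with probability $1-e^{-\Omega(n)}$.

With probability at least $1-e^{-n/2}$ we have $\|G\|\le3\sqrt n$, and then $M$ is $O(1)$-Lipschitz in $\mu$. A union bound over a net of the disc of constant size completes the proof. ∎

### A.7 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Write the training transitions as $(z_m,x_m^+)$ for $m\le M$. Given the $z_m$, the residuals $x_m^+-Wz_m$ are independent with laws $\mathcal N(0,(\sigma^2+z_m^\top Vz_m)I_d)$.

Let $M$ be a large constant multiple of $d$. With probability $1-e^{-\Omega(d)}$, all these variances are $O_\kappa(1)$ and $\sum_mz_mz_m^\top\succeq MI/4$. The least-squares error $\widehat W-W$ then has conditionally independent Gaussian rows with covariance at most $O_\kappa(1/M)I$. Hence, with probability $1-e^{-\Omega(d)}$,
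$$\|\widehat W-W\|=O_\kappa(\sqrt{d/M})\le c/6,$$
where $c$ comes from Theorem 2.

Choose $W'$ within $c/3$ of $\widehat W$ such that $(W',V)$ is admissible and $\gamma(W',V)\le1-\varepsilon$. Since $W$ qualifies, this can be done measurably from a countable dense subset of such means. Use the controller that Theorem 2(a) provides for $(W',V)$.

The new plant equals $W'+GV^{1/2}$ with the additional disturbance $(W-W')z_t$, and $\|W-W'\|\le c/2$. On every finite horizon, (3) gives
$$\|z\|_{\ell^2}\le c^{-1}\|w\|_{\ell^2}+\tfrac12\|z\|_{\ell^2}.$$
The gain is therefore at most $2/c$. ∎

*Proof of Corollary 3.* For fixed $(W,V)$, the training data are independent of the new task and can be included in the seed.

Choose an integer $t_0\ge\kappa$ with $t_0=O(\log U)$ and $ce^{ct_0}>U$. If $t_0>cd$, the claim is trivial for large $C$. Otherwise, continue the policy with zero inputs after the experiment stops. By Theorem 2(b), it has stopped by time $t_0$ with probability at least $1-e^{-cd}$.

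By Gaussian conditioning, the posterior at time $t_0$ is matrix-normal with row covariance $I_d$ and column covariance $V_{t_0}$. Here $0\preceq V-V_{t_0}\preceq V$ and $\operatorname{rank}(V-V_{t_0})\le t_0$. On the stopping event, the conditional risk is thus at least
$$d\operatorname{tr}V_{t_0}\ge d(\operatorname{tr}V-t_0\|V\|)\ge(1-\kappa^2t_0/d)\,d\operatorname{tr}V.$$
The claim follows because $\mathbb E\|W-\Theta\|_F^2=d\operatorname{tr}V$ and $e^{-cd}\le1/(cd)$. ∎

### A.8 Proof of Proposition 1

For the upper bound, take $P=1$ and $r=1$. Use the response
$$\Phi_{s+1+k,s}=\begin{cases}\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^k,&0\le k<m,\\[6pt]D_{k-m}(A+BK)^m,&k\ge m.\end{cases}$$
It satisfies (1) and has finite memory, by (7). Parseval's identity identifies $N(H)$ with the peak Frobenius norm of the frequency response of $V^{1/2}\Phi$. Letting $m\to\infty$ gives the bound.

For the lower bound, fix $|\lambda|<1$, a periodic response and a scaling. View each $\Phi_{ts}$ as an $n\times d$ matrix. Controllability implies that $M_\lambda$ has full row rank. Put $\Omega=(M_\lambda V^{-1}M_\lambda^*)^{-1}$ and $\omega=\operatorname{tr}\Omega$. Summing (1) against powers of $\lambda$ gives
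$$M_\lambda\sum_{t>s}\lambda^{t-s-1}\Phi_{ts}=I_d.$$
The strictly causal scalar kernel $k_{ts}=\operatorname{tr}(\Omega M_\lambda\Phi_{ts})$ therefore satisfies $\sum_{t>s}\lambda^{t-s-1}k_{ts}=\omega$ for every $s$.

Since $\|\Omega M_\lambda V^{-1/2}\|_F^2=\omega$, Cauchy–Schwarz gives $\|\mathbf r^{-1}k\mathbf r\|\le\sqrt\omega\,N(H)$. For every $j\ge1$,
$$\omega^j=\sum_{t\ge j}\lambda^{t-j}(k^j)_{t0}\le\frac{\|r\|\,\|r^{-1}\|}{\sqrt{1-|\lambda|^2}}\,\big(\sqrt\omega\,N(H)\big)^j.$$
Taking $j$th roots and letting $j\to\infty$ yields $N(H)\ge\sqrt\omega$. ∎
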